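\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\Var}{\mathbf{V}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\depth}{\mathsf{depth}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Leaf Variance and Character Dependence\\ by Counting Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a character evolves along a trivalent tree, its states at the $n$ leaves
are correlated. Chakrabarty, Kannan and Tian showed that the number of leaves in
a given state nevertheless has subquadratic variance, provided every transition
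matrix contracts total variation by a fixed factor $\lambda<1$. We prove their
theorem by a single count of pairs of leaves. The count gives their bound
$O(n^{2-2\log_2(1/\lambda)})$ for $\lambda>1/\sqrt2$, which is exactly the range
in which it holds, and gives the sharp order for all other $\lambda$. We also
shorten the analysis of their test for uniform rank-1 dependence between two
such characters. We cover positive semi-definite matrices with a shared
eigenbasis, positive semi-definite matrices with second eigenvalue at most $4/5$
(previously $0.797$), and doubly stochastic matrices with second singular value
at most a constant below $1/2$. Examples show that the last hypothesis cannot be
relaxed to include $1/2$, or stated with eigenvalues.
\end{abstract}

\section{Introduction}

Species inherit their traits from common ancestors, so observations on different
species are not independent samples. This makes it hard to tell whether two
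characters, such as two positions of a protein, influence each other. A pattern
seen in many species may come from an interaction, or from one ancient accident.
Chakrabarty, Kannan and Tian~\cite{CKT} gave a model in which the two causes can
be separated. Their central estimate \cite[Theorem~4.1]{CKT} bounds the variance
of the number of leaves in a given state, uniformly over the shape of the tree.
From it they deduce that comparing these numbers detects dependence
\cite[Theorem~5.1]{CKT}. We give short, self-contained proofs of both theorems.
The printed statements need corrections, which we list in
Section~\ref{sec:prelims}.

The proof of the variance bound in~\cite{CKT} has three stages. An induction on
conditional variances reduces the problem to a sum of squared vertex weights, an
exchange argument finds the tree that maximizes one weight, and a centroid
decomposition gives a recurrence for the sum. The closest later work we know is
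that of Shriver~\cite{Sh}. He proves a subgaussian inequality by induction over
the levels of the tree, with a parameter comparable to the sum of
$\lambda^{\dist(a,b)}$ over pairs of vertices, and he studies when this sum is
linear or subquadratic along truncations of an infinite tree.

Our proof goes directly to the same sum, taken over leaves, and bounds it by
charging each pair to its deeper leaf. All three stages above disappear. Both
ingredients have precedents. Computing a covariance at the last common ancestor
is standard; see Fan and Roch \cite[Lemma~5]{FR} and Weibel~\cite{We}. Counting
pairs in a tree from the cheaper end is used for maximal inequalities by Naor and
Tao \cite[Section~5]{NT}. The threshold $2\lambda^2=1$ that emerges is that of
Kesten and Stigum~\cite{KS}. Our contribution is the observation that these
ingredients alone give the sharp bound, uniformly over all trivalent trees.

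The hardest case of the detection theorem concerns positive semi-definite
matrices that need not commute. It is handled in~\cite{CKT} by a trigonometric
inequality for long matrix products and a numerical estimate of a series. We
replace both by checking that one step of the process preserves one Euclidean
ball. A one-step induction with a different invariant already appears in
\cite[Section~6]{CKT}; for rank-1 dependence it reaches eigenvalues below $2/3$.

\section{Preliminaries and Results}\label{sec:prelims}

\paragraph{The process on the tree.}
Let $T$ be a rooted trivalent tree, meaning that each internal node has two
children, with $n\ge2$ leaves. Each node $v$ has a random state $\xi_v$ in a
finite set. The law of the root state is arbitrary. Given $\xi_u$, the branches
below $u$ evolve independently, and along an edge $e=(u,v)$ the state changes
according to a stochastic matrix $P_e$. Distributions are row vectors, and a
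vector is \emph{zero-sum} if its coordinates add up to $0$. Put
\[
 \|P\|=\sup\{\|xP\|_1/\|x\|_1 : x\ne0 \text{ zero-sum}\}.
\]
\emph{Throughout, $\|P_e\|\le\lambda$ on every edge, for a fixed
$\lambda\in(0,1)$.} Stochastic matrices preserve zero-sum vectors, and no
coordinate of such a vector exceeds half its $\ell_1$ norm in absolute value. So
for distributions $p,p'$ and stochastic matrices $P_1,\dots,P_j$ of norm at most
$\lambda$,
\begin{equation}\label{eq:mix}
 \|(p-p')P_1\cdots P_j\|_\infty\le\lambda^j .
\end{equation}

\paragraph{Two characters.}
In the \emph{uniform rank-1} model of~\cite{CKT}, the state $\xi_v$ is a pair of
characters with $s$ values each, and
\[
 P_e=Q_e+\mathbf 1^{\top}d,\qquad Q_e=M_e\otimes N_e .
\]
Here $M_e,N_e$ are doubly stochastic, and the zero-sum vector $d$, which is added
to every row, is the same on all edges. The characters are \emph{independent} if
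$d=0$ and \emph{dependent} if $\|d\|_1\ge\delta$, where $\delta>0$ is known. Since
$P_e$ and $Q_e$ agree on zero-sum vectors, $\|Q_e\|=\|P_e\|\le\lambda$.\footnote{%
If one assumes only $\|M_e\|,\|N_e\|\le\lambda_0<1$, take
$\lambda=1-(1-\lambda_0)^2$. Indeed, the supremum defining $\|P\|$ is attained at
a difference of two point masses, so
$1-\|P\|=\min_{x,x'}\sum_y\min(P(x,y),P(x',y))$. Now use
$\min(pq,p'q')\ge\min(p,p')\min(q,q')$.}

With no further condition this is the \emph{doubly stochastic} model. In the
\emph{PSD} model, all $M_e,N_e$ are symmetric and positive semi-definite. In the
\emph{shared eigenbasis} model, in addition, the $M_e$ have a common eigenbasis,
and so do the $N_e$.

Let $\sigma$ be a fixed upper bound on the second singular values of the $Q_e$;
that is, $\|xQ_e\|_2\le\sigma\|x\|_2$ for all $e$ and all zero-sum $x$. For PSD
matrices this says precisely that the second eigenvalue $\lambda_2(Q_e)$ is at
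most $\sigma$.

\paragraph{The results, compared with~\cite{CKT}.}
\begin{enumerate}
\item The number of leaves in a given state has variance
$O(n^{2-2\log_2(1/\lambda)})$, $O(n\log n)$ or $O(n)$, according as $\lambda$ is
above, at or below $1/\sqrt2$. The first bound is printed in~\cite{CKT} with no
restriction on $\lambda$, but it is false for $\lambda\le1/\sqrt2$: all three
orders are attained (Appendix~\ref{app:sharp}).
\item Uniform rank-1 dependence is detected in the shared eigenbasis model with
no further assumption, and in the PSD model when $\sigma\le4/5$. This includes
the corresponding statements of~\cite{CKT} in full.
\item It is detected in the doubly stochastic model when $\sigma<1/2$. This is
the hypothesis used by the proof of \cite[Lemma~5.8]{CKT}. The theorem there is
printed with $\lambda_2(Q_e)\le1/2$, and in that form it fails, both at the
endpoint and when $\lambda_2$ is read as an eigenvalue of a nonsymmetric matrix
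(Appendix~\ref{app:doubly}).
\end{enumerate}
We do not treat the separate directional-drift model of \cite[Section~6]{CKT}.

\section{The Tester and a Roadmap}

The tester is that of~\cite{CKT}.

\medskip\noindent
\fbox{\begin{minipage}{.96\textwidth}
\textbf{Tester with threshold $\eps$.} For each of the $s^2$ joint states $i$,
count the number $Z_i$ of leaves in state $i$. Answer ``dependent'' if
$\max_iZ_i-\min_iZ_i\ge\eps n$, and ``independent'' otherwise.
\end{minipage}}
\medskip

One quantity controls all the errors in the analysis. It is the sum over ordered
pairs of leaves, equal pairs included,
\[
 W=\sum_{a,b}\lambda^{\dist(a,b)},
\]
where $\dist$ counts edges. Section~\ref{sec:var} shows that $W$ bounds the
variance and is subquadratic. Section~\ref{sec:tester} shows that $W$ also bounds
the squared bias caused by the root distribution. What remains is a
deterministic question about the recursion $r\mapsto rQ_e+d$, which we answer
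with one invariant set for each model.

\section{The Variance Bound}\label{sec:var}

In this section the finite state space is arbitrary, and we assume only
$\|P_e\|\le\lambda<1$. Fix a state $i$ and let $Z$ count the leaves in that state.

\begin{theorem}\label{thm:var}
For every trivalent tree with $n$ leaves and every root distribution,
\[
 \Var(Z)\le\frac{n}{2(1-\lambda)(1-\lambda^2)}
 \sum_{k=0}^{\lceil\log_2n\rceil}(2\lambda^2)^k
 =\begin{cases}
 O(n^{2-2\log_2(1/\lambda)}) & \text{if }\lambda>1/\sqrt2,\\
 O(n\log n) & \text{if }\lambda=1/\sqrt2,\\
 O(n) & \text{if }\lambda<1/\sqrt2.
 \end{cases}
\]
The implied constants depend only on $\lambda$.
\end{theorem}

The only probabilistic input is the next lemma, whose proof follows that of the
theorem.

\begin{lemma}\label{lem:cov}
$\Var(Z)\le W/4$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Say that a pair of leaves $(a,b)$ has \emph{type} $(j,k)$ if the path from $a$ to
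$b$ goes up $j$ edges and then down $k$ edges. There are at most $n\min(2^k,n)$
such pairs: once $a$ is chosen, $b$ is a leaf exactly $k$ levels below the $j$th
ancestor of $a$. By symmetry, we may keep only the pairs with $j\ge k$ at the cost
of a factor $2$. Hence
\[
 W\le2\sum_{k\ge0}\sum_{j\ge k}n\min(2^k,n)\,\lambda^{j+k}
  =\frac{2n}{1-\lambda}\sum_{k\ge0}\min(2^k,n)\,\lambda^{2k}.
\]
Let $m=\lceil\log_2n\rceil$. In the last sum, each term with $k<m$ equals
$(2\lambda^2)^k$, and the remaining terms add up to
$n\lambda^{2m}/(1-\lambda^2)\le(2\lambda^2)^m/(1-\lambda^2)$. So $W/4$ obeys the
stated bound, and Lemma~\ref{lem:cov} applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
Let $(a,b)$ have type $(j,k)$ and last common ancestor $w$. Put
\[
 f(x)=\Prob[\xi_a=i\mid\xi_w=x],\qquad g(x)=\Prob[\xi_b=i\mid\xi_w=x].
\]
Given $\xi_w$, the states $\xi_a$ and $\xi_b$ are independent (trivially so if
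$a=b=w$). The indicators of $\xi_a=i$ and $\xi_b=i$ therefore have the same
covariance as $f(\xi_w)$ and $g(\xi_w)$. By~\eqref{eq:mix}, the latter variables
lie in intervals of lengths $\lambda^j$ and $\lambda^k$, so their standard
deviations are at most $\lambda^j/2$ and $\lambda^k/2$. By Cauchy--Schwarz the
covariance is at most $\lambda^{j+k}/4$. Sum over $(a,b)$.
\end{proof}

\section{Correctness of the Tester for Uniform Rank-1 Dependence}\label{sec:tester}

\begin{theorem}\label{thm:test}
Consider the uniform rank-1 model with $\|Q_e\|\le\lambda<1$ and any root
distribution, in one of the following cases.
\begin{description}
\item[Shared eigenbasis.] Put $c=1$.
\item[PSD, with $\sigma\le4/5$.] Put $c=1/5$.
\item[Doubly stochastic, with $\sigma<1/2$.] Put $c=1-2\sigma$.
\end{description}
The tester with $\eps=c\delta/(2s^2)$ errs with probability at most
$5s^2W/(\eps n)^2$. For fixed $s,\delta,\lambda,c$, this is $O(n^{-\beta})$ for
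some $\beta=\beta(\lambda)>0$.
\end{theorem}

Let $\mu$ be the uniform distribution on the $s^2$ joint states. Define zero-sum
vectors
\[
 r_{\rm root}=0,\qquad r_v=r_uQ_e+d\quad\text{for each edge }e=(u,v),
\]
and let $\bar r$ be the average of $r_a$ over the leaves $a$.

\begin{lemma}\label{lem:conc}
For any $\eps>0$ and any $\sigma$, with probability at least
$1-5s^2W/(\eps n)^2$ all joint states $i$ satisfy
$|Z_i-n(\mu+\bar r)_i|<\eps n/2$.
\end{lemma}

\begin{proof}
The law $\mu_v$ of $\xi_v$ satisfies $\mu_v=\mu_uQ_e+d$. Since $\mu Q_e=\mu$,
\[
 \mu_v-\mu-r_v=(\mu_u-\mu-r_u)Q_e .
\]
Iterating from the root and using~\eqref{eq:mix} gives
\[
 |\Exp[Z_i]-n(\mu+\bar r)_i|\le\sum_a\lambda^{\depth(a)}\le\sqrt W .
\]
The last step follows on squaring, because
$\dist(a,b)\le\depth(a)+\depth(b)$. Together with Lemma~\ref{lem:cov}, this yields
$\Exp[(Z_i-n(\mu+\bar r)_i)^2]\le5W/4$. Apply Markov's inequality and a union
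bound over $i$.
\end{proof}

As in~\cite{CKT}, we measure the signal in the direction $d$. The three
subsections below show, for $d\ne0$ and the respective values of $c$, that
\begin{equation}\label{eq:signal}\tag{Signal}
 \ip{r_v}{d}\ge c\|d\|_2^2\qquad\text{for every node $v$ other than the root.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Suppose the event in Lemma~\ref{lem:conc} occurs. If $d=0$, then $\bar r=0$, and
any two counts differ by less than $\eps n$. If $\|d\|_1\ge\delta$, then
\eqref{eq:signal} gives
\[
 \|\bar r\|_\infty\|d\|_1\ge\ip{\bar r}{d}\ge c\|d\|_2^2\ge c\|d\|_1^2/s^2,
\]
so $\|\bar r\|_\infty\ge2\eps$. As $\bar r$ is zero-sum, two of its coordinates
differ by at least $2\eps$, and the corresponding counts differ by more than
$\eps n$. The answer is correct in both cases. The rate $O(n^{-\beta})$ comes from
the bound on $W$ in Section~\ref{sec:var}.
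\end{proof}

\subsection{A shared eigenbasis}

Use coordinates in a common orthonormal eigenbasis of the $Q_e$, with signs chosen
so that $d\ge0$ coordinatewise. Each $Q_e$ is then diagonal with nonnegative
entries, so $r_u\ge0$ implies $r_v\ge d\ge0$. This proves \eqref{eq:signal} with
$c=1$.

\subsection{Positive semi-definite matrices}

The vectors $r_v$ are linear in $d$, so to prove \eqref{eq:signal} we may rescale
to $\|d\|_2=1$. The vector $r_{\rm root}=0$ lies in the ball $\|r-3d\|_2^2\le12$.
Applying the next lemma edge by edge gives \eqref{eq:signal} with $c=1/5$.

\begin{lemma}\label{lem:ball}
Assume the PSD model with $\sigma\le4/5$. Let $r,d$ be zero-sum, with $\|d\|_2=1$
and $\|r-3d\|_2^2\le12$. Then $r'=rQ_e+d$ satisfies $\|r'-3d\|_2^2\le12$ and
$\ip{r'}{d}\ge1/5$.
\end{lemma}

\begin{proof}
Put $y=rQ_e$. On zero-sum vectors the eigenvalues of $Q_e$ lie in $[0,4/5]$, so
diagonalizing gives the standard cocoercivity inequality
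$\frac54\|y\|_2^2\le\ip yr$. Hence, for every $t>0$,
\[
 \tfrac54\|y\|_2^2-3\ip yd\;\le\;\ip{y}{r-3d}
 \;\le\;\sqrt{12}\,\|y\|_2\;\le\;t\|y\|_2^2+3/t .
\]
Taking $t=1/2$ gives $\|y\|_2^2-4\ip yd\le8$, that is,
$\|r'-3d\|_2^2=\|y-2d\|_2^2\le12$. Taking $t=5/4$ gives $\ip yd\ge-4/5$, that is,
$\ip{r'}d\ge1/5$.
\end{proof}

\begin{remark}
Less round constants reach $\sigma\le5/6$. Use the ball
$\|r-\frac83d\|_2^2\le\frac{800}{63}$, which contains $0$. The display becomes
$\frac65\|y\|_2^2-\frac83\ip yd\le t\|y\|_2^2+\frac{200}{63t}$. Now $t=2/5$ gives
$\|y-\frac53d\|_2^2\le\frac{800}{63}$, and $t=6/5$ gives
$\ip yd\ge-\frac{125}{126}$. So the PSD case of Theorem~\ref{thm:test} holds for
$\sigma\le5/6$ with $c=1/126$. Since $5/6>0.832$, the value $0.832$ in the
impossibility statement \cite[Lemma~5.7]{CKT} is too small. We do not determine
the true threshold.
\end{remark}

\subsection{Doubly stochastic matrices}

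Let $\sigma<1/2$. If $\|r_u\|_2\le2\|d\|_2$, as holds at the root, then
$\|r_v-d\|_2\le2\sigma\|d\|_2$. This gives both $\|r_v\|_2\le2\|d\|_2$ and
\eqref{eq:signal} with $c=1-2\sigma$. The proof of Theorem~\ref{thm:test} is
complete.

\begin{remark}
The same argument covers two other readings of the hypothesis in~\cite{CKT}.
First, if $\lambda<1/2$, running it in $\ell_1$ gives
$\|\bar r-d\|_1\le2\lambda\|d\|_1$. Then
$\|\bar r\|_\infty\ge(1-2\lambda)\delta/s^2$, so the theorem holds with
$c=1-2\lambda$. Second, suppose that both marginals of $d$ vanish. Then every
$r_v$ lies in the tensor product of the two single-character zero-sum spaces,
which $Q_e$ contracts by $\sigma^2$. So the theorem holds with $c=1-2\sigma^2$
whenever $\sigma<1/\sqrt2$, and in particular at $\sigma=1/2$.
\end{remark}

\appendix

\section{Sharpness of Theorem~\ref{thm:var}}\label{app:sharp}

Take the complete binary tree with $n=2^m$ leaves, $q\ge2$ states and a uniform
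root. On each edge, keep the state with probability $\lambda$, and otherwise
resample it uniformly. Then $\|P_e\|=\lambda$. In the proof of
Lemma~\ref{lem:cov} we now have $f(x)=\frac1q+\lambda^j(1_{x=i}-\frac1q)$, and
similarly for $g$, so the covariance is $\frac1q(1-\frac1q)\lambda^{j+k}$. For
$1\le k\le m$, each leaf has $2^{k-1}$ leaves at distance $2k$. Therefore
\[
 \Var(Z)=\frac nq\Bigl(1-\frac1q\Bigr)
 \Bigl(1+\frac12\sum_{k=1}^m(2\lambda^2)^k\Bigr).
\]
For fixed $q$ and $\lambda$, this matches Theorem~\ref{thm:var} up to a constant
factor.

\section{Two Doubly Stochastic Counterexamples}\label{app:doubly}

In both examples $d\ne0$ is fixed, the norms $\|Q_e\|$ are bounded away from $1$,
and $\bar r=2^{1-h}d$ with $h\to\infty$. By Lemma~\ref{lem:conc}, the tester with
any fixed $\eps>0$ then wrongly answers ``independent'' with probability tending
to $1$.

\paragraph{Failure at $\sigma=1/2$.}
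On the states $\pm1$, let $K_\theta(x,x')=(1+\theta xx')/2$. Take the complete
binary tree of depth $h$. Put $Q_e=K_{1/2}\otimes K_{1/2}$, except on the last
level, where $Q_e=K_{-1/2}\otimes K_{1/2}$. These matrices are symmetric, with
second singular value $1/2$. Let $d(x,y)=x/16$. All entries of $Q_e$ are at least
$1/16$, so $P_e$ is stochastic. Along a path from the root we have
$r_v=\alpha d$, where $\alpha$ starts at $0$, undergoes $h-1$ steps
$\alpha\mapsto1+\alpha/2$, and then one step $\alpha\mapsto1-\alpha/2$. It ends at
$2^{1-h}$.

\paragraph{Failure with second eigenvalue $0$.}
On the states $\{\pm1\}^2$, let $A_\theta(x,x')=(1+\theta x_1x'_2)/4$. For
$|\theta|<1$ this matrix is positive and doubly stochastic. Its square has all
entries equal to $1/4$, so its eigenvalues are $1,0,0,0$. Fix $\theta=2^{-1/4}$
and take the complete binary tree of depth $2h$. Use $A_\theta\otimes A_\theta$ on
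odd levels and its transpose on even levels, except that the last level uses
$(A_{-\theta}\otimes A_\theta)^\top$. Thus $\lambda_2(Q_e)=0$ on every edge.

Let $d(x,y)=\gamma x_1y_1$ and $d'(x,y)=\gamma x_2y_2$, with
$\gamma=(1-\theta)^2/16$, so that $P_e$ is stochastic. The matrix on an odd level
sends $d$ to $\theta^2d'$. The matrix on an even level sends $d$ to $0$ and $d'$
to $\theta^2d$, or to $-\theta^2d$ on the last level. Since $\theta^4=1/2$, each
pair of levels takes $r_v=\alpha d$ to $(1+\alpha/2)d$, except the last pair,
which takes it to $(1-\alpha/2)d$. Again $\bar r=2^{1-h}d$.

\end{document}
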